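# A Structure Theorem for Modular Belief Updates with Compound Premises

Claude

*Autonomous unpublished manuscript*

## Abstract

In the 1980's, Heckerman characterized the likelihood ratio as the probabilistic measure of change in belief and tied *modular* updating to conditional independence. The usual way around this restriction is to admit rules whose premises mention several findings. In this paper, the reach of that remedy is examined for $n$ binary findings with a strictly positive distribution. A rule base is required to give the exact likelihood ratio whichever findings are observed. It is shown that if no premise mentions more than $k$ findings, then there are at most $2^{O(k^2)}n$ rules, although the number of available premises grows as $n^k$. If, in addition, every finding is relevant to the hypothesis in every context, then the findings must split into independent blocks of size $2^{O(k)}$, both given the hypothesis and given its negation. A construction shows that blocks of exponential size do occur.

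## Introduction

Rule-based systems such as MYCIN [1] and PROSPECTOR [2] attach a measure of change in belief to each rule and combine the measures of the rules that fire. The attraction of the approach is *modularity*: a rule makes the same contribution no matter what else is known. Heckerman [3] gave axioms for such measures. He argued that in a probabilistic context, a measure that is modular for conditionally independent evidence must be a monotonic transformation of the likelihood ratio. Conversely, when every premise is a single relevant finding, modularity of the likelihood ratio forces conditional independence [4, 5].

Working systems, however, use compound premises. If two findings are dependent, a knowledge engineer can add a rule for their conjunction that corrects the rules for the separate findings. With premises of unlimited length, every positive distribution can be accommodated in this way. The adequacy of the update paradigm therefore turns on what can be done with *short* premises.

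In this paper, it is shown that short premises can represent very little dependence exactly. The results concern binary findings and strictly positive distributions. First, an exact rule base with premises of bounded length has only linearly many rules. Thus, in a large domain, there is no consistent way to give every pair of findings a nonzero correction and stop there. Second, suppose that no finding ever becomes irrelevant to the hypothesis. Then premises of bounded length suffice if and only if the findings fall into conditionally independent blocks of bounded size. More precisely, a block of $m$ findings forces a premise of length at least a constant times $\log m$, and this order cannot be improved. The probabilities are not assumed to be generic, so these limits cannot be avoided by tuning them.

The closest earlier work is that of Heckerman and Horvitz [5, 6], who exhibited classes of dependencies that rules represent awkwardly or inefficiently. Schocken [7] also examined the independence assumptions behind certainty factors. The use of Möbius inversion to weight compound premises is due to Hájek and his colleagues [8]. To my knowledge, no structure theorem covering all exact rule bases of a given order has been obtained for any order above one. The exponential bound resembles the theorem of Nisan and Szegedy [9] that a Boolean function of degree $k$ depends on $2^{O(k)}$ variables. Their argument relies on the function having two values, whereas weights of evidence are arbitrary real numbers. Here that role is played by arithmetic heights and a theorem of Evertse, Schlickewei, and Schmidt [10].

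## Scope of the analysis

A single hypothesis $H$ and findings $E_1,\dots,E_n$ are considered. Each is a proposition that is either true or false, and every combination of truth values has positive probability. These assumptions hold throughout. Rules bear directly on $H$; chaining through intermediate hypotheses is not treated.

The likelihood ratio is taken as the measure of change in belief. Its axiomatic derivation is not used in the proofs, so Halpern's objection to such derivations in finite domains [11] does not affect them. Finally, the subject is exact representation. Nothing is claimed about rule bases that only approximate the correct beliefs.

## Fundamental properties for a single update

It is helpful to begin with one finding. Each finding is in one of three *states*: false, true, or unobserved, written $0$, $1$, and $*$. A body of evidence is a point $x$ of the *grid* $\{0,1,*\}^n$. Let

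$$P(x)=p(x\mid H),\qquad Q(x)=p(x\mid\neg H),\qquad L(x)=\log\frac{P(x)}{Q(x)}.$$

Thus $L(x)$ is the change in the log odds of $H$ produced by $x$.

A *context* $y$ for $E_j$ specifies the states of the other findings. The points $(y,0)$, $(y,1)$, and $(y,*)$ form a *line*. On every line, the sum rule gives

$$P(y,*)=P(y,0)+P(y,1),\qquad Q(y,*)=Q(y,0)+Q(y,1). \tag{1}$$

It follows that $e^{L(y,*)}$ is an average, with positive weights, of $e^{L(y,0)}$ and $e^{L(y,1)}$. Hence the three values of $L$ on a line are either all equal or all distinct. This will be called the *line* property. When they are distinct, $E_j$ is said to be *relevant* in the context $y$.

Let $\lambda$ and $\bar\lambda$ be the likelihood ratios for $E_j$ and $\neg E_j$ in the context $y$. If $E_j$ is relevant, (1) can be solved to give

$$p(E_j\mid\neg H,y)=\frac{1-\bar\lambda}{\lambda-\bar\lambda},\qquad p(E_j\mid H,y)=\lambda\,\frac{1-\bar\lambda}{\lambda-\bar\lambda}. \tag{2}$$

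That is, the updates for a relevant finding determine its conditional probabilities.

## Fundamental properties for a rule base

A *rule* consists of a premise and a nonzero real weight. The premise is a nonempty conjunction of findings and negated findings, with no finding repeated. A *rule base* is a set of rules with distinct premises. It is *exact* if, for every $x$ in the grid,

$$L(x)=\text{the sum of the weights of the rules whose premises are known to hold in }x. \tag{3}$$

Modularity is expressed by the use of the same weights for all $x$.¹

The indicators of conjunctions, including the empty one, form a basis for the functions on the grid. Also, $L$ vanishes when nothing is observed. Therefore each distribution has exactly one exact rule base. The length of its longest premise is its *order*.² Two findings are *linked* if they occur together in some premise.

**Theorem 1 (the sparsity property).** *There is an absolute constant $C$ with the following property. If a strictly positive distribution on $H$ and $n$ binary findings has an exact rule base of order at most $k$, where $k\ge1$, then:*

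*(a) The findings can be listed so that each is linked to fewer than $2^{Ck}$ earlier ones.*

*(b) There are at most $2^{Ck^2}n$ rules.*

*(c) The findings that are relevant when nothing else is observed can be divided into at most $2^{Ck}$ groups, so that the members of each group are mutually independent given $H$ and given $\neg H$.*

A distribution on the findings has a unique finest partition into mutually independent sets, called its *blocks*. The blocks of $P$ need not be those of $Q$.

**Theorem 2 (the block correspondence).** *Suppose that the distribution is strictly positive and that each binary finding is relevant in every context. Let $k$ be the order of the exact rule base, and let $m$ be the size of the largest block of $P$ or $Q$. Then, with an absolute constant $C$,*

$$k\le m\le 2^{Ck}. \tag{4}$$

**Theorem 3.** *For every $k\ge1$, some distribution satisfying the assumptions of Theorem 2 has order at most $k$ and $m=(3^{\lceil k/2\rceil}-1)/2$.*

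## Some particular rule bases

The construction for Theorem 3 is given first. Take a rooted tree in which each internal node has three ordered children. Label the leaves with increasing real numbers from left to right, and let the internal nodes be the findings. Each leaf passes its label upward. A node that receives $\alpha<\beta<\gamma$ passes one of them upward and contributes a positive factor, according to its state:

| State | Number passed | Factor |
|---|---|---|
| $0$ | $\alpha$ | $\gamma-\beta$ |
| $1$ | $\gamma$ | $\beta-\alpha$ |
| $*$ | $\beta$ | $\gamma-\alpha$ |

Let $P(x)$ be the product of all the factors, normalized so that $P(*,\dots,*)=1$.

To verify (1), assign to each node the vector $(1,\text{number passed})$ multiplied by the factors in its subtree. If the children have vectors $V_1,V_2,V_3$, then the vector of the node in the states $0$, $1$, and $*$ is, respectively,

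$$\det(V_2,V_3)V_1,\qquad \det(V_1,V_2)V_3,\qquad \det(V_1,V_3)V_2.$$

The third expression is the sum of the first two, and each is linear in every $V_i$. Hence the vector at the root obeys the sum rule in every finding. Its first coordinate is proportional to $P$, so $P$ is a strictly positive distribution.

Under $P$, the root is true with conditional probability $(\beta-\alpha)/(\gamma-\alpha)$. This is strictly monotonic in each of the three numbers that the root receives. Any other finding can change exactly one of these numbers, once the intervening nodes are set to pass its number along. Every finding is therefore in the same block as the root.

Let the findings be independent under $Q$. Choose each $p(E_j\mid\neg H)$ to differ from the finitely many values $p(E_j\mid H,y)$. Then every finding is relevant in every context.

Now take the complete tree of height $\ell$, which has $(3^\ell-1)/2$ findings. A factor can be evaluated by inspecting its node and following two downward paths, so that at most $2\ell-1$ findings are inspected. Its logarithm is therefore a sum of functions of at most $2\ell-1$ findings, one for each outcome of the inspection. Thus the order is at most $2\ell-1$. Taking $\ell=\lceil k/2\rceil$ proves Theorem 3.

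Two further examples explain the form of Theorem 2. First, take the tree in which only left children are internal. The number passed up to a node by its left child is determined by the first finding below the node that is not in state $0$. Each logarithmic factor then expands into $O(n)$ conjunctions. So a single block of $n$ findings can have only $O(n^2)$ rules. It is the length of the premises that must grow.

Second, let $E_1$ be a fair coin independent of $H$, and let $E_2,\dots,E_n$ be independent noisy copies of the exclusive-or of $H$ and $E_1$. Then $L=0$ when $E_1$ is unobserved. Otherwise, $L$ is a sum of weights for the copies, with a sign set by $E_1$. The order is two, yet all the findings form one block. The relevance assumption in Theorem 2 therefore cannot be dropped.

## A consequence of bounded order

In this section, it is shown that an identity among exponentials of low-degree functions can hold only by direct cancellation, once a limited number of coordinates have been fixed. The sum rule is not yet used.

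An *edge* is an ordered pair of distinct states. A *difference* of a function on a set $T$ of coordinates is obtained by taking its increment along a chosen edge in each coordinate of $T$. A function has *degree* at most $d$ if it is a sum of functions of at most $d$ coordinates. Equivalently, all its differences on $d+1$ coordinates vanish. The degree of $L$ is the order of the rule base.

A *top set* of a function of degree $d\ge1$ is a set of $d$ coordinates on which some difference is nonzero. Such a difference does not depend on the remaining coordinates. A *subgrid* is obtained by fixing some coordinates.

Four facts are needed. Expectations refer to the uniform distribution on a grid, and $f$ has degree at most $d$.

**(F1)** The function $f$ cannot vanish on a subgrid in which all coordinates of one of its top sets vary. Consequently, if $f$ is not identically zero, it is nonzero on at least a fraction $3^{-d}$ of the grid.

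**(F2)** There is an absolute constant $A\ge 1$ such that $(\mathbb E f^2)^{1/2}\le A^d\,\mathbb E|f|$. This is a standard consequence of hypercontractivity [12, Chapter 10].

**(F3)** If $x^1,\dots,x^r$ are obtained from $x$ by resampling $r$ disjoint sets of coordinates, one set each, then

$$\sum_{i=1}^r\mathbb E\,(f(x)-f(x^i))^2\le 2d\,\mathbb E f^2.$$

Indeed, each term in the orthogonal decomposition of $f$ [12, Chapter 8] involves at most $d$ of the sets.

The fourth fact concerns the *height* of a vector $\xi$ with nonzero coordinates in a number field $F$:

$$h(\xi)=\sum_w d_w\max_l\log|\xi_l|_w.$$

Here $w$ runs over the places of $F$, and $d_w=[F_w:\mathbb Q_w]/[F:\mathbb Q]$. By the product formula, the height is unchanged by scaling $\xi$. It does not increase when coordinates are deleted.

**(F4)** For each $N\ge2$, there are $\varepsilon>0$ and an integer $K$ with the following property. Given nonzero algebraic numbers $a_1,\dots,a_N$, there is a list of at most $K$ equations of the form $\xi_l=\beta\xi_{l'}$, with $l\ne l'$, such that every solution of $\sum a_l\xi_l=0$ in nonzero algebraic numbers with $h(\xi)\le\varepsilon$ satisfies one of them.

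To obtain (F4), apply Theorem 2.1 of [10] to the group generated by the single vector $(-a_l/a_N)_{l<N}$. For $N\ge3$, it says that every solution of sufficiently small height satisfies one of a bounded number of nontrivial linear equations in $\xi_1,\dots,\xi_{N-1}$. Both bounds depend only on $N$. The step is repeated until only two terms remain.

Call $f_1,\dots,f_N$ *$M$-separated* if there are $M$ disjoint sets of coordinates, called *bundles*, such that each $f_l-f_{l'}$ with $l\ne l'$ is nonconstant and has a top set inside every bundle.

**Lemma 1.** *For each $N$ there is an integer $C_N$ such that, if $f_1,\dots,f_N$ have degree at most $k$ and are $2^{C_Nk}$-separated, then $e^{f_1},\dots,e^{f_N}$ are linearly independent.*

*Proof.* The vanishing of a difference is a multiplicative relation among the numbers $e^{f_l(x)}$. A counterexample is thus a real solution of a finite system of polynomial equations and inequalities with integer coefficients. By Tarski's transfer principle, such a system also has a real algebraic solution.

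It is therefore enough to prove the following claim when all values $e^{f_l(x)}$ and coefficients $c_l$ are real algebraic: for some $M\le 2^{C_Nk}$, every nontrivial combination $\sum c_le^{f_l}$ of $M$-separated functions is nonzero on at least a fraction $1/M$ of the grid.

The claim is clear for $N=1$. Let $M'$ serve for $N-1$. Since $M$ will be at least $M'$, all $c_l$ may be assumed nonzero. Take $\varepsilon$ and $K$ from (F4), and set

$$\kappa=A^k,\qquad \delta=\min\Big\{\frac1{4N^3},\frac{\varepsilon}{4N^2\log N!}\Big\},\qquad \theta=\min\Big\{\frac1{M'},3^{-Kk}\Big\},$$

$$\eta=\frac{\theta}{8\kappa^2},\qquad t=M'+2Kk3^k,\qquad r=\Big\lceil\frac{2k\kappa^2}{\delta^2\eta^2}\Big\rceil.$$

Let $M=\max\{rt,\lceil1/\eta\rceil\}$, which is at most $2^{C_Nk}$ for a suitable $C_N$. Suppose that the combination is nonzero on a fraction less than $\eta$.

The first step is to find a subgrid on which heights change little. Put $X(x)=(c_le^{f_l(x)})_{l\le N}$, and define

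$$\rho(\xi)=\sum_w d_w\sum_{l<l'}\big|\log|\xi_l/\xi_{l'}|_w\big|,\qquad R=\mathbb E\,\rho(X(x)).$$

The product formula gives $h\le\rho\le N^2h$. Each function $\log|X_l(x)/X_{l'}(x)|_w$ has degree at most $k$, because degree is expressed by multiplicative relations. Only finitely many of these functions are nonzero. By (F2) and the triangle inequality, $\mathbb E\,\rho(X)^2\le\kappa^2R^2$. The Paley–Zygmund inequality then gives

$$\Pr[\rho(X(x))\ge R/2]\ge\frac1{4\kappa^2}. \tag{5}$$

Form $r$ groups of $t$ bundles. Apply (F3), the Cauchy–Schwarz inequality, and (F2) to each of the functions above, and add the results with weights $d_w$. For some group, the point $y$ obtained from $x$ by resampling that group satisfies

$$\mathbb E\,\rho\big(X(y)/X(x)\big)\le\kappa\sqrt{2k/r}\,R\le\delta\eta R,$$

where division is coordinatewise.

Call $y$ *good* for $x$ if the combination vanishes at $y$ and $\rho(X(y)/X(x))\le\delta R$. By Markov's inequality, $y$ fails to be good with probability less than $2\eta=\theta/(4\kappa^2)$. Comparing this with (5) yields a point $x$ with two properties. First, $\rho(X(x))\ge R/2$. Second, in the subgrid $G$ through $x$ in which the chosen group varies, the fraction of points that are not good is less than $\theta$. Fix this $x$. Note that the functions are $t$-separated on $G$.

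The second step is to bound $R$. For good $y$, the vector $\xi(y)=X(y)/X(x)$ lies in the hyperplane

$$\sum_l X_l(x)\xi_l=0. \tag{6}$$

These vectors span the hyperplane. Otherwise they would satisfy a nontrivial linear equation omitting the last coordinate, contrary to the induction hypothesis on $G$. Hence $X(x)$ is proportional to the vector of signed maximal minors of $N-1$ of them. Estimating these minors at each place gives $h(X(x))\le N\delta R+\log N!$. Therefore

$$R/2\le N^2h(X(x))\le R/4+N^2\log N!.$$

Thus $R\le4N^2\log N!$, and $h(\xi(y))\le\delta R\le\varepsilon$ for every good $y$.

The last step applies (F4) to (6). Every good $y$ is a zero of one of at most $K$ functions of the form $f_l-f_{l'}-\text{constant}$. The product of these functions has degree at most $Kk$. By (F1) and the choice of $\theta$, it vanishes on all of $G$.

Starting with the empty product, let $g$ be the last partial product that is not identically zero on $G$, and let $f$ be the next factor. Then $gf=0$. The function $f$ has a top set in each of the $t$ bundles. From any point, resampling one such top set makes $f$ nonzero, and hence $g$ zero, with probability at least $3^{-k}$. By (F3),

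$$t\,3^{-k}\,\mathbb E g^2\le2Kk\,\mathbb E g^2.$$

This contradicts the choice of $t$.³ ∎

**Lemma 2 (the cancellation property).** *Suppose that $\sum_{l=1}^Nc_le^{f_l}=0$ on the grid, where each $f_l$ has degree at most $k$. Let $z$ be any point. Then at most $2^{C'_Nk}$ coordinates, with $C'_N$ depending only on $N$, can be fixed at their values in $z$ so that the following holds on the resulting subgrid. If terms whose exponents differ by a constant are put in one class, then every class sums to zero.*

*Proof.* Let $M$ be large enough for Lemma 1 with at most $N$ functions. Suppose that some class has a nonzero sum on the current subgrid. Then the exponentials of representatives of the classes are linearly dependent, so the representatives are not $M$-separated.

Choose disjoint bundles greedily, each being the union of one top set for every pair of representatives. The process stops before $M$ bundles are found. At that point, some nonconstant $f_l-f_{l'}$ has all its top sets meeting the coordinates already used, of which there are at most $MN^2k$. Fix these coordinates as in $z$. This lowers the degree of $f_l-f_{l'}$ and raises no degree. There can be at most $N^2k$ such rounds, so at most $MN^4k^2$ coordinates are fixed. ∎

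## A consequence of the sum rule

The identities to which Lemma 2 will be applied come from pairs of findings. Fix the states of all findings except $E_i$ and $E_j$. The values of $L$ then form a $3\times3$ *table* $\Lambda_{ab}$, where $a$ is the state of $E_i$ and $b$ is the state of $E_j$. A table is *additive* if it is a function of $a$ plus a function of $b$.

Let $u_{ab}$ be the difference between the two entries of row $a$ outside column $b$. Let $v_{ab}$ be the difference between the two entries of column $b$ outside row $a$. Put $\varphi(u)=\sinh^2(u/2)$.

By (1), the value of $Q$ at a point of a nonconstant line is proportional to the absolute difference of $e^L$ at the other two points. Squaring and multiplying by $e^L$ shows that $W=PQ$ is proportional, along row $a$, to $\varphi(u_{ab})$. Hence

$$W_{ab}\,\varphi(u_{ab'})=W_{ab'}\,\varphi(u_{ab}).$$

This also holds on a constant row, where both sides vanish. For $a\ne a'$ and $b\ne b'$, let $\omega=W_{ab}W_{a'b'}/(W_{ab'}W_{a'b})$. Then $\varphi(u_{ab})\varphi(u_{a'b'})=\omega\,\varphi(u_{ab'})\varphi(u_{a'b})$. The columns give the same equation with $v$ in place of $u$. Eliminating $\omega$ gives

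$$\varphi(u_{ab})\varphi(u_{a'b'})\varphi(v_{ab'})\varphi(v_{a'b})=\varphi(u_{ab'})\varphi(u_{a'b})\varphi(v_{ab})\varphi(v_{a'b'}). \tag{7}$$

The nine equations (7) will be called the *rectangle* identities. They involve the updates alone.

For a real function $\mu$ on the three states, the absolute differences between its values are its *gaps*. For edges $e$ and $e'$, let $I(e,e')$ denote the mixed difference of a table along $e$ in $a$ and $e'$ in $b$.

**Lemma 3.** *Let $\Lambda$ be a real table with distinct entries in each row and in each column. Suppose that $\Lambda_{ab}+t(\mu_a+\nu_b)$ satisfies the rectangle identities for all real $t$.*

*(i) If $\mu$ and $\nu$ have different sets of positive gaps, then $\Lambda$ is additive.*

*(ii) If $\mu-\nu$ is constant and $\mu$ takes exactly two values, then $\Lambda$ is additive.*

*(iii) If $\mu-\nu$ is constant and $\mu$ takes three values, then for each edge $e$ there is an edge $e^\dagger$, depending only on $e$ and $\mu$, with $I(e^\dagger,e)=0$.*

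*Proof.* The differences in the moving table are $u_{ab}+t\tau_b$ and $v_{ab}+t\sigma_a$. Orient them, in the same way in all rows and in the same way in all columns, so that the *slopes* $\tau_b$ and $\sigma_a$ are nonnegative. The $\sigma_a$ are the gaps of $\mu$, and one of them is the sum of the other two. The same holds for the $\tau_b$ and $\nu$.

Both sides of (7) are entire functions of $t$. The factors of slope zero are nonzero constants. A factor $\varphi(c+\gamma t)$ with $\gamma>0$ vanishes exactly on $(-c+2\pi\sqrt{-1}\,\mathbb Z)/\gamma$. Cancel the factors of positive slope that are common to the two sides. If any remained, take one of greatest slope. Its zero $(-c+2\pi\sqrt{-1})/\gamma$ would not be a zero of the other side.

Therefore, for each positive slope, the numbers $u$ and $v$ having that slope form the same multiset on the two sides of (7). This will be called *matching*. It follows that the products of the factors of slope zero also agree.

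(i) By symmetry, suppose that $\gamma>0$ is a gap of $\mu$ but not of $\nu$. Call $a$ *flat* if $v_{ab}$ does not depend on $b$. Two flat states make the table additive.

The $\sigma_a$ cannot all equal $\gamma$. Matching with $\sigma_a=\gamma\ne\sigma_{a'}$ shows that every state with $\sigma_a=\gamma$ is flat. Suppose that there is only one such state $a$, and let $a',a''$ be the others. Rows $a'$ and $a''$ differ by a constant, so the $u$ factors cancel from the identities for these two rows.

If $\sigma_{a'}\ne\sigma_{a''}$, matching shows that the state with the larger slope is flat. Otherwise both slopes are $\gamma/2$, and $v_{a'b}+v_{a''b}=v_{ab}$ does not depend on $b$. Adding the matched numbers shows that $v_{a'b}-v_{a''b}$ does not depend on $b$ either. In both cases there is a second flat state.

(ii) Rename the states $1,2,3$, and reverse the sign of $t$ if necessary, so that $\mu_1=\mu_2>\mu_3$. For $a,b\in\{1,2\}$, identity (7) with $a'=b'=3$ gives

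$$\{u_{ab},v_{a3}\}=\{u_{3b},v_{ab}\},\qquad \varphi(u_{33})\varphi(v_{3b})=\varphi(u_{a3})\varphi(v_{33}). \tag{8}$$

Put $c_{ab}=\Lambda_{ab}-\Lambda_{a3}-\Lambda_{3b}+\Lambda_{33}$. Then $u_{ab}-u_{3b}=c_{a,3-b}$ and $v_{ab}-v_{a3}=c_{3-a,b}$. The first part of (8) gives $c_{11}=c_{22}=c$ and $c_{12}=c_{21}=c'$, say.

The second part gives $|u_{13}|=|u_{23}|$. The numbers $u_{13}$ and $u_{23}$ are $u_{33}\pm(c-c')$, and $u_{33}\ne0$. Hence $c=c'$.

If $c\ne0$, then $u_{ab}\ne u_{3b}$, so (8) forces $v_{a3}=u_{3b}$ for all $a,b\in\{1,2\}$. Then $u_{31}=u_{32}$, and two entries of row 3 coincide. Therefore $c=c'=0$, and the table is additive.

(iii) Rename the states so that $\mu_1<\mu_2<\mu_3$. Let $e=(1,2)$, $e'=(2,3)$, and $e''=(1,3)$. Use (7) with $a'=b'=2$ and $a,b\in\{1,3\}$. Adding the matched numbers of greatest slope, and separately all the others, gives

$$u_{a2}-u_{22}=v_{2b}-v_{22},\qquad u_{ab}-u_{2b}=v_{ab}-v_{a2}.$$

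The first equation implies $u_{12}=u_{32}$, that is, $I(e'',e'')=0$. The second gives $I(e,e')=I(e',e)$ when $a=b=1$. It gives $I(e,e)+I(e',e')=0$ when $a=1$ and $b=3$. Since $I(e'',e'')$ is the sum of these four mixed differences,

$$I(e',e)=I(e,e')=I(e'',e'')=0.$$

This gives the required edge $e^\dagger$ in each case. ∎

## Probabilistic rule bases

The two preceding sections are now combined. Let $L$ have degree at most $k$, and fix a point $z$ of the grid. Findings will be named by their indices. Call $i$ and $j$ *partners* if their table, with the other findings as in $z$, is not additive.

Since $4\varphi(u)=e^u-2+e^{-u}$, each rectangle identity expands into a sum of 162 exponentials. The exponents are linear forms in the table. As functions of the states of the other findings, they have degree at most $k$.

For each unordered pair $\{i,j\}$, apply Lemma 2 to the nine identities. Let $Z_{ij}$ be the union of the sets of coordinates fixed. It excludes $i$ and $j$, and its size is at most some integer $B=2^{O(k)}$. Let $\mathcal A_{ij}$ be the affine hull of the tables for $i$ and $j$ that arise when the other findings agree with $z$ on $Z_{ij}$. A *direction* of $\mathcal A_{ij}$ is a difference of two of its members.

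Two exponents that differ by a constant on the generating tables differ by the same constant on their affine hull. By the cancellation property, *every table in $\mathcal A_{ij}$ satisfies the rectangle identities.*

Suppose that no row or column is constant in all tables of $\mathcal A_{ij}$. By the line property, each row and each column has distinct entries in some generating table. The tables with distinct entries in every row and column are then dense in $\mathcal A_{ij}$. So if $\mu_a+\nu_b$ is a direction, the conclusions of Lemma 3 hold for *every* table in $\mathcal A_{ij}$. The supposition is automatically true when $\mu$ and $\nu$ are both nonconstant.

Say that $i$ *controls* its partner $j$ if $\mathcal A_{ij}$ has a nonconstant direction that depends only on the state of $i$. In that case no column is constant throughout $\mathcal A_{ij}$. If the same were true of the rows, Lemma 3(i) would make the table at $z$ additive. Hence:

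$$\text{If } i \text{ controls } j,\text{ then for some state of } i,\text{ every table in }\mathcal A_{ij}\text{ is constant in the state of } j. \tag{9}$$

In particular, $\mathcal A_{ij}$ then has no nonconstant direction that depends only on $j$. Thus two partners cannot control each other.

**Lemma 4.** *Let $q=2k+12$ and $s=q^3B+2$. Each finding has at most $s$ partners that it does not control.*

*Proof.* Suppose that $i$ has more than $s$ such partners. Choose a set $J$ of $q$ of them at random. There are at most $q^2$ pairs in $J\cup\{i\}$. Given a pair, any further member of $J$ falls in the set $Z$ of that pair with probability less than $1/q^3$. So $J$ can be chosen to be disjoint from all these sets.

Fix every finding outside $J\cup\{i\}$ as in $z$. On the resulting subgrid, all tables for $i$ and $j\in J$ belong to $\mathcal A_{ij}$. All tables for $j,j'\in J$ in which $i$ has state $z_i$ belong to $\mathcal A_{jj'}$.

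At most $k-1$ members of $J$ control $i$. To see this, let $g$ be a difference of $L$ in the coordinate $i$. Since $i$ has partners in $J$, the line property gives a point $y$ of the subgrid with $g(y)\ne0$. By (9), each $j$ that controls $i$ has a state $b_j$ in which $g$ vanishes. The difference of $g$ along the edges $(b_j,y_j)$, over all such $j$, then equals $g(y)$. The degree of $L$ gives the bound.

Remove these members from $J$, fixing them as in $z$. Now $|J|\ge k+13$, and there is no control in either direction between $i$ and a member of $J$. Let $d+1$ be the degree of $L$ on the remaining subgrid. Then $1\le d\le k-1$, because $i$ still has partners. Top sets will refer to this restriction of $L$.

Take a set $S\subset J$ of size $d$, with an edge in each coordinate. The corresponding difference of $L$ has degree at most one, so it has the form

$$\mu^{(i)}(x_i)+\sum_{j\in J\setminus S}\mu^{(j)}(x_j). \tag{10}$$

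The coefficients of a difference sum to zero. Hence, for any two findings $j,j'$ appearing in (10), including $i$, the table $\mu^{(j)}_a+\mu^{(j')}_b$ is a direction of $\mathcal A_{jj'}$, up to an additive constant.

Call the difference *active* if (10) is nonconstant. In that case $\mu^{(i)}$ is nonconstant, for otherwise some $j$ would control $i$. Every $\mu^{(j)}$ is then nonconstant, for otherwise $i$ would control $j$. Since $i$ and $j$ are partners, Lemma 3(i) shows that all the functions in (10) have the same positive gaps.

Next, *every subset of $J$ of size $d+1$ is a top set.* An active difference exists: take any top set and delete $i$, or delete any element if $i$ is absent. If a difference on $S$ is active, then $S\cup\{j\}$ is a top set for every $j\in J\setminus S$, because $\mu^{(j)}$ is nonconstant. Deleting any element of that top set gives another active difference. Successive exchanges reach every subset of the required size.

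Now consider any active difference. Up to additive constants, at most 12 functions on three states have a given set of positive gaps. Indeed, the set determines the two consecutive gaps up to order, and there are six orderings of the states. Since $|J\setminus S|>12$, there are $j\ne j'$ in $J\setminus S$ for which $\mu^{(j)}-\mu^{(j')}$ is constant.

Choose a top set $T\subset J$ containing $j$ and $j'$, and a nonzero difference on $T$. Let $e$ be the edge that it uses in the coordinate $j'$. Any difference on $T$ can be evaluated with $i$ in state $z_i$. It is therefore a signed sum of mixed differences of tables in $\mathcal A_{jj'}$.

If $\mu^{(j)}$ took two values, Lemma 3(ii) would make all those tables additive, and the chosen difference would vanish. Thus, *in every active difference, each function in (10) takes three values.*

Lemma 3(iii) now gives $I(e^\dagger,e)=0$ throughout $\mathcal A_{jj'}$. Omit the coordinate $j$ from the chosen difference on $T$. The result is an active difference on $T\setminus\{j\}$. Its increment in the coordinate $j$ along $e^\dagger$ is a signed sum of numbers $I(e^\dagger,e)$, and so is zero. Its function of $x_j$ therefore takes at most two values, which is a contradiction. ∎

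*Proof of Theorem 1.* Let $U$ be any nonempty set of findings. In each pair of partners, at least one does not control the other. By Lemma 4, $U$ contains at most $s|U|$ pairs of partners, whatever the point $z$.

If $i$ and $j$ are linked, some difference of $L$ on $\{i,j\}$ is not identically zero. By (F1), they are partners for at least a fraction $3^{-k}$ of the points $z$. Averaging over $z$ shows that $U$ contains at most $3^ks|U|$ linked pairs. Hence some member of $U$ is linked to at most

$$D=2\cdot3^ks=2^{O(k)}$$

other members. Placing such a finding last and repeating on the remainder proves (a).

A premise is determined by its last finding in this list, at most $k-1$ earlier findings linked to that one, and a choice of negations. There are thus at most $2^k(D+1)^{k-1}n$ rules, which proves (b).

Finally, a pass through the list divides the findings into $D+1$ groups with no link inside a group. Discard the findings that are irrelevant when nothing else is observed. By (3), the updates for a remaining finding are unchanged when other members of its group are observed. By (2), so are its probabilities given $H$ and given $\neg H$. This proves (c). ∎

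*Proof of Theorem 2.* The function $\log P$ is a sum of terms, one for each block of $P$, and the same is true of $\log Q$. Hence $k\le m$.

Since every finding is relevant in every context, (9) shows that no finding controls a partner. Each finding therefore has at most $s$ partners at every $z$. By the same averaging as before, it is linked to at most $3^ks$ findings.

If $i$ and $j$ are not linked, the updates for $E_j$ never depend on the state of $E_i$. By (2), the two findings are independent under $P$ and under $Q$, given any values of any subset of the others. Geiger and Heckerman [13, Theorems 11–13] proved that, for a strictly positive binary distribution, two such variables lie on opposite sides of a partition of all the variables into two independent sets. So $i$ and $j$ lie in different blocks of $P$ and in different blocks of $Q$. Consequently $m\le3^ks+1=2^{O(k)}$, and (4) follows. ∎

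## Conclusions

The correspondence between modularity and conditional independence has been extended to rules with compound premises. For positive distributions on binary findings, an exact rule base of bounded order must be sparse. When the findings are always relevant, it can describe only independent blocks, and the largest possible block size is exponential in the order. Under these assumptions, a long chain of dependent findings requires long premises, however weak the dependencies may be.

The constant $C$ obtained here is very large. The best base for the exponential in (4) remains open, as do the best dependence on $k$ in the count of rules and the extension to findings with more than two values.

## Notes

¹ It is essential that (3) hold for partial evidence. If only complete observations mattered, any weights could be realized up to an additive constant, by choosing $Q$ freely and taking $P$ proportional to $Q$ times the exponential of the total weight.

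² A rule may be allowed to test any condition on the states of $k$ findings, such as a disjunction or the fact that a finding is unobserved. Such a rule expands into conjunctions of length at most $k$, and the theorems apply to the expanded rule base.

³ Lemma 1 is a finite analogue of Borel's theorem on exponentials of entire functions. The determinant estimate is a form of the gap principle used for unit equations [10]. The last step, and the lowering of degrees in Lemma 2, are close to arguments for Boolean functions in [14], which build on an idea of Nisan and Smolensky.
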